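\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Graph Subset Selection at the Critical Rate:\\
A Sampling Theorem for Every Graph and Every Order of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary graph signal with a decreasing power spectrum, the best $M$
linear measurements are its $M$ lowest Fourier coefficients. We ask how much
is lost by observing exactly $M$ nodes instead. For general covariance
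matrices, the mean squared error can grow by a factor of $M+1$. We prove that
on graphs the factor is bounded, uniformly over all weighted graphs and all
budgets, if and only if the power spectrum $\gamma$ is doubling, that is,
$\Delta=\sup_{\lambda>0}\gamma(\lambda)/\gamma(2\lambda)<\infty$. The
worst-case factor lies between $\Delta$ and a fixed polynomial in $\Delta$.
For graph Mat\'ern signals of order $p\ge1$ it is $2^{\Theta(p)}$. No
oversampling is used, and nothing is assumed about the geometry or the
eigenvalues of the graph. The sampling set can be found in randomized
polynomial time, and the guarantee extends to noisy samples and unknown
spectra.
\end{abstract}

\begin{IEEEkeywords}
Graph signal processing, critical sampling, experimental design, column subset
selection.
\end{IEEEkeywords}

\section{Introduction}

Data collected over sensor, traffic or biological networks are usually smooth
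with respect to the network: most of their energy lies at low graph
frequencies. An ideal low-pass filter compresses such a signal into its first
$K$ Fourier coefficients, but it must read every node to do so. Subset
selection reads only $M$ nodes. The \emph{critical rate} is $M=K$, where the
two schemes store equally many numbers.

An exactly $K$-bandlimited signal is determined by $K$ suitable
nodes~\cite{chen}, but this recovery can be very sensitive to noise and to
out-of-band energy. Random sampling obtains stability from $O(K\log K)$
nodes~\cite{puy}. Deterministic methods optimize a design criterion, often
greedily~\cite{chamon}. Li, Wei, Wang, Lin and Shim~\cite{li} proposed the
largest diagonal entry of the inverse information matrix as such a criterion.
They reported its clearest advantage in root mean square error at the critical
rate. Their analysis concerns a regularized criterion, and it leaves open how
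small the reconstruction error can be at that rate.\footnote{We do not use the
$\alpha$-supermodularity claim of~\cite[Theorem 1]{li}, which fails as stated.
Take a graph with two components, $K=2$, and the normalized indicators of the
components as eigenvectors. The criterion stays at its initial value until
both components have been sampled, which forces $\alpha=0$.}

The question has a precise form for stationary signals~\cite{perraudin}, whose
covariance is a function $\gamma(L)$ of the Laplacian. The standard examples
are the graph Mat\'ern spectra $\gamma(\lambda)=(\lambda+a)^{-p}$ with
$a,p>0$~\cite{matern}. The ideal filter with $M$ frequencies has error
$\tau_M=\sum_{j>M}\gamma(\lambda_j)$, and no $M$ linear measurements do
better. Choosing nodes is then an instance of column subset selection. The
general theory gives $M$ nodes with error at most $(M+1)\tau_M$, and this
factor is sharp for arbitrary covariances~\cite{drvw}. Constant factors are
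available with oversampling~\cite{gs}; see~\cite{survey} for a recent account.

In this paper we determine the power spectra for which critical sampling loses
only a constant factor on every graph. Our contributions are as follows.
\begin{enumerate}
\item Let $\Delta=\sup_{\lambda>0}\gamma(\lambda)/\gamma(2\lambda)$. On every
weighted graph and for every $M$, some set of exactly $M$ nodes has mean
squared error at most
\[
  C\Delta^{55}\,\tau_M ,
\]
where $C$ is an absolute constant. No factor smaller than $\Delta$ is valid for
all graphs. Hence a uniform bound exists exactly when $\Delta<\infty$.
\item Such a set can be found in randomized polynomial time. This is a
constant-factor approximation for A-optimal sampling at the exact budget under
a Mat\'ern prior of any fixed order.
\item On a connected graph, one randomized scheme serves all spectra with a
given bound on $\Delta$ and all noise variances $\sigma^2$. Its error per node
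is $O_\Delta(\tau_M/N+\sigma^2)$, where $N$ is the number of nodes.
\end{enumerate}

The closest earlier bounds are those of Derezi\'nski, Khanna and
Mahoney~\cite{dkm}. They obtain constant factors when the \emph{sequence} of
covariance eigenvalues decays regularly, and show that the factor can be large
where the sequence drops sharply. Our hypothesis concerns only the
\emph{function} $\gamma$. The sequence $\gamma(\lambda_j)$ may have arbitrarily
sharp drops, as it does on graphs with communities. For first-order priors
($p=1$) the error is supermodular, which allows greedy selection to be compared
with the best node set~\cite{ms,fl}. Those arguments rely on the sign pattern
of the precision matrix, which is lost for $p>1$.

Our proof shows that a sharp drop in the sequence forces almost all of the low
frequencies to come from disjoint groups of nodes. One sample per group is
enough, and the general theory is applied only to the few dimensions that
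remain. To find the groups we borrow the angular geometry of the spectral
embedding from~\cite{lot}, and the pairing of inner and outer conductance
from~\cite{ogt}. To sample them we use volume sampling~\cite{drvw} with one
node per group, a distribution of the type studied in~\cite{celis,nst}.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:method} presents the
method and its guarantees, and Section~\ref{sec:poly} treats the running time.
Section~\ref{sec:ex} gives lower bounds, and Section~\ref{sec:con} concludes.
The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Table~\ref{tab} lists the main notation. The letter $C$ denotes an absolute
constant that may change between statements, and $\|\cdot\|$ is the Euclidean
or spectral norm.

\begin{table}[ht]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\ \hline
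$N,\ M,\ K$ & number of nodes, sampling budget, bandwidth\\
$P_K$ & projection onto the first $K$ eigenvectors of $L$\\
$\gamma,\ \Delta$ & power spectrum and its doubling constant\\
$\Sigma,\ \Sigma^{\cS}$ & covariance before and after observing $\cS$\\
$e(\cS),\ \tau_K$ & errors of the set $\cS$ and of the ideal filter\\
$X_{\cA}$ & principal submatrix of a matrix $X$\\
$x_{\cA}$ & a vector $x$ with its entries outside $\cA$ set to zero\\ \hline
\end{tabular}
\end{table}

\subsection{Graph Signal Processing}

By a \emph{Laplacian} we mean a symmetric positive semidefinite matrix
$L\in\mathbb R^{N\times N}$ with nonpositive off-diagonal entries. This
includes the combinatorial and normalized Laplacians of all weighted undirected
graphs. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues and
$v_1,\dots,v_N$ an orthonormal eigenbasis. We use three standard facts.
\begin{itemize}
\item[(L1)] For $t>0$, the matrix $(I+tL)^{-1}$ has nonnegative entries. Hence
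$I-(I+tL)^{-1}$ is again a Laplacian.
\item[(L2)] There is a vector $h$ with positive entries and $Lh\ge0$. The
kernel of $L$ has an orthonormal basis of vectors with disjoint supports. Both
statements follow from the Perron--Frobenius theorem on each component.
\item[(L3)] If $f_1,\dots,f_k$ are nonnegative unit vectors with disjoint
supports and $f_i^\top Lf_i\le a$ for all $i$, then $f^\top Lf\le2a\|f\|^2$ on
their span.
\end{itemize}
For (L3), note that $X=(f_i^\top Lf_j)$ is a Laplacian. Thus
$c^\top Xc\le c^\top Xc+|c|^\top X|c|\le2\sum_iX_{ii}c_i^2$.

\begin{definition}
A \emph{power spectrum} is a nonincreasing function
$\gamma:[0,\infty)\to(0,\infty)$. Its \emph{doubling constant} is
$\Delta=\sup_{\lambda>0}\gamma(\lambda)/\gamma(2\lambda)$. A stationary signal
with spectrum $\gamma$ is a centered random vector with covariance
$\Sigma=\gamma(L)$.
\end{definition}

We write $\gamma_j=\gamma(\lambda_j)$ and
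$\tau_K=\Tr((I-P_K)\Sigma)=\sum_{j>K}\gamma_j$.

\subsection{Problem Formulation}

The best linear estimate of a signal from its values on $\cS$ has error
covariance $\Sigma^{\cS}$. This matrix equals
$((\Sigma^{-1})_{\cS^c})^{-1}$ on the complement $\cS^c$ and is zero
elsewhere. It satisfies $0\preceq\Sigma^{\cS}\preceq\Sigma$ and is monotone in
$\Sigma$. The mean squared error, or A-optimal criterion, is
$e(\cS)=\Tr\Sigma^{\cS}$. Since $\Sigma-\Sigma^{\cS}$ has rank $|\cS|$, we
have $e(\cS)\ge\tau_{|\cS|}$. The worst-case cost of critical sampling is
\[
  \Phi(\gamma)=\sup_{L}\ \max_{1\le M<N}\ \min_{|\cS|=M}\frac{e(\cS)}{\tau_M},
\]
where the supremum is over Laplacians of all sizes.

\subsection{Subset Selection Based on Linear Algebra}

We use two published theorems. Both come with deterministic polynomial-time
algorithms.

\begin{lemma}[Guruswami and Sinop~\cite{gs}]\label{lem:gs}
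Let $0\le r\le m\le N$. Every $N\times N$ matrix $X$ has at most $m$ columns
such that projecting $X$ onto their span leaves a squared Frobenius error of at
most $\frac{m+1}{m+1-r}$ times that of the best rank-$r$ approximation.
\end{lemma}

Suppose that $0\preceq G\preceq\Sigma^{\cS_0}$ and
$\rank(\Sigma^{\cS_0}-G)\le r$. Then the eigenvalues of $\Sigma^{\cS_0}$ after
the $r$ largest sum to at most $\Tr G$. Applying Lemma~\ref{lem:gs} to
$X=(\Sigma^{\cS_0})^{1/2}$, we can add at most $m$ nodes to $\cS_0$ and obtain
a set $\cS$ with
\begin{equation}\label{eq:complete}
  e(\cS)\le\frac{m+1}{m+1-r}\,\Tr G .
\end{equation}

\begin{lemma}[Restricted invertibility, Spielman and
Srivastava~\cite{ss}]\label{lem:ri}
A nonzero positive semidefinite $n\times n$ matrix $X$ has a principal
submatrix of order $\lfloor\Tr X/(4\|X\|)\rfloor$ whose eigenvalues are all at
least $\Tr X/(4n)$.
\end{lemma}

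\section{The Proposed Sampling Method Based on Cells}\label{sec:method}

Let $f_1,\dots,f_k$ be unit vectors with disjoint supports
$\cA_1,\dots,\cA_k$, which we call \emph{cells}. Write $F$ for the orthogonal
projection onto their span, and $F_{\cJ}=\sum_{i\in\cJ}f_if_i^\top$. For
$G\succeq0$ we use the seminorm $\|X\|_G=\|XG^{1/2}\|_{\mathrm F}$. Thus
$\|I\|_G^2=\Tr G$, and $\|P\|_G^2=\Tr(PG)$ for an orthogonal projection $P$.

\subsection{Sampling with One Node per Cell}

A \emph{transversal} of a family of cells consists of one node from each cell.
The next lemma says that, on average, at most half of the error inside a
sampled cell lies along any one direction.

\begin{lemma}\label{lem:half}
Let $\Sigma_0\succ0$ and $\cI\subseteq\{1,\dots,k\}$. Draw a transversal $\cS$
of $(\cA_i)_{i\in\cI}$ from the law
$\mu(\cS)\propto\det((\Sigma_0)_{\cS})$. For $i\in\cI$ put
\[
  \psi_i(\cS)=2f_i^\top\Sigma_0^{\cS}f_i-\Tr\big((\Sigma_0^{\cS})_{\cA_i}\big).
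\]
Given the nodes chosen outside $\cA_i$, the conditional expectation of $\psi_i$
is at most zero. In particular, some transversal has
$\psi(\cS):=\sum_{i\in\cI}\psi_i(\cS)\le0$.
\end{lemma}

If the cells nearly span the low frequencies, this prevents the error from
being mostly of low frequency. The following form of that statement lets us
leave a family $\cJ$ of cells unsampled.

\begin{proposition}\label{prop:sample}
Let $K<N$ and $K\le n\le N$. Suppose that $\|(I-P_n)F\|\le\eta<1$, so that
$k\le n$, and let $\cJ\subseteq\{1,\dots,k\}$. Then there are a set $\cS_0$ of
$k-|\cJ|$ nodes and a matrix $0\preceq G\preceq\Sigma^{\cS_0}$ such that
$\rank(\Sigma^{\cS_0}-G)\le n-k$ and
\begin{equation}\label{eq:sample}
  \|I-F_{\cJ}\|_G\le\sqrt2\,\eta\,\|I\|_G+3\sqrt{\tau_K}.
\end{equation}
\end{proposition}
\begin{proof}
Lemma~\ref{lem:half} and this proposition are proved in
Appendix~\ref{app:sample}.
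\end{proof}

\subsection{Relation Between Cells and Low Frequencies}

For a bandwidth $K$, count the frequencies just above the band:
\begin{equation}\label{eq:d}
  d=\#\{j>K:\ \lambda_j\le2^{48}\lambda_K\}.
\end{equation}
Cells account for all but $O(d)$ of the low frequencies. It is essential that
this deficit does not grow with $K$.

\begin{proposition}\label{prop:cells}
Suppose that $\lambda_K>0$. There are $k=\max\{0,K-2^{38}d\}$ nonnegative unit
vectors with disjoint supports such that $\|(I-P_{K+d})F\|\le1/40$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cells}.
\end{proof}

\subsection{The Proposed Sampling Method}

The cells of Proposition~\ref{prop:cells} are adapted to $K+d$ frequencies,
which may exceed the budget. To resolve this, put $B=L(L+\lambda_KI)^{-1}$ and
call cell $i$ \emph{rough} if $f_i^\top Bf_i>1/16$. If many cells are rough, we
skip some of them at little cost and use their samples elsewhere. If few are
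rough, the other cells already lie close to the first $K$ frequencies.
Algorithm~\ref{alg} combines the two cases.

\begin{algorithm}[ht]
\caption{Cell-wise volume sampling}\label{alg}
\begin{algorithmic}[1]
\Require $L$, $\gamma$, and $K\le M<N$ with $\lambda_K>0$.
\State Build $f_1,\dots,f_k$ by Proposition~\ref{prop:cells}. Set $r=K+d-k$ and
$q=d+r$.
\If{at least $64q$ cells are rough}
  \State Choose a family $\cJ$ of $q$ rough cells by Lemma~\ref{lem:ri}. Set
  $n=K+d$.
\Else
  \State Discard the rough cells. Set $\cJ=\emptyset$ and $n=K$.
\EndIf
\State Choose $\cS_0$ by Proposition~\ref{prop:sample}.
\State Extend $\cS_0$ to a set $\cS$ of $M$ nodes by~\eqref{eq:complete}.
\Ensure $\cS$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

The first bound holds for every power spectrum, doubling or not.

\begin{theorem}\label{thm:band}
Let $L$ be a Laplacian, $\gamma$ a power spectrum, and $1\le K\le M<N$. With
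$d$ as in~\eqref{eq:d}, there is a set $\cS$ of $M$ nodes such that
\[
  e(\cS)\le C\Big(1+\frac{d}{M-K+1}\Big)\tau_K+C\,d\,\gamma(\lambda_K/128).
\]
\end{theorem}

Lemma~\ref{lem:gs} alone gives $(1+\frac K{M-K+1})\tau_K$. On a graph, then,
the surplus $M-K$ has to be comparable to $d$ rather than to $K$. A suitable
choice of $K$ yields the main result.

\begin{theorem}[Sampling at the critical rate]\label{thm:main}
Let $\gamma$ have doubling constant $\Delta$. For every Laplacian $L$ and every
$1\le M<N$, there is a set $\cS$ of exactly $M$ nodes with
\[
  e(\cS)\le C\Delta^{55}\sum_{j>M}\gamma(\lambda_j).
\]
Moreover $\Delta\le\Phi(\gamma)\le C\Delta^{55}$, so $\Phi(\gamma)$ is finite
if and only if $\Delta$ is finite.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:band} and the upper bound are proved in
Appendix~\ref{app:main}. The lower bound is proved in
Section~\ref{sec:lower}.
\end{proof}

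A Mat\'ern spectrum has $\Delta=2^p$, so $2^p\le\Phi(\gamma)\le C2^{55p}$. The
heat-kernel spectrum $e^{-t\lambda}$ has $\Phi(\gamma)=\infty$ for every $t>0$.

In practice the spectrum is unknown and the samples are noisy. Let $y=x+\xi$,
where the noise $\xi$ is centered, has covariance $\sigma^2I$, and is
uncorrelated with the signal $x$.

\begin{corollary}\label{cor}
Let $L$ be the Laplacian of a connected graph, $1\le M<N$ and $\Delta\ge1$.
There is a random pair $(\cS,R)$, with $|\cS|=M$ and $R$ a matrix, whose law
depends only on $L$, $M$ and $\Delta$, such that
\[
  \mathbb E\|x-Ry_{\cS}\|^2\le C\Delta^{55}(\tau_M+N\sigma^2)
\]
for every $\sigma\ge0$ and every spectrum with doubling constant at most
$\Delta$. Here $(\cS,R)$ is drawn independently of $(x,\xi)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Polynomial-Time Sampling Method}\label{sec:poly}

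The only step of Algorithm~\ref{alg} that is not directly constructive is the
choice of a transversal in Lemma~\ref{lem:half}. We do not need to sample from
$\mu$. It suffices to reach a law that changes little when one node is
resampled. The Gibbs sampler reaches such a law quickly, whether or not it has
mixed. We count real arithmetic operations and allow eigendecompositions.

\begin{theorem}\label{thm:poly}
Given $L$, $M$, $\Delta$ and $\gamma_1,\dots,\gamma_N$, a set satisfying the
upper bound of Theorem~\ref{thm:main} can be found by a randomized algorithm
whose expected running time is polynomial in $N$ alone.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

Every $M$-set has error at least $\tau_M$, so the output is within a factor
$C\Delta^{55}$ of the A-optimal design.

\section{Examples}\label{sec:ex}

\subsection{Error vs.\ Doubling Constant}\label{sec:lower}

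Fix $\lambda>0$. Take the complete bipartite graph with $N/2$ nodes on each
side and edge weights $2\lambda/N$. Its combinatorial Laplacian has the simple
eigenvalues $0$ and $2\lambda$, and the eigenvalue $\lambda$ with multiplicity
$N-2$. Let $M=N-1$, so that $\tau_M=\gamma(2\lambda)$. By symmetry the diagonal
of $\Sigma^{-1}$ is constant. Hence every $M$-set has
\[
  e(\cS)=\frac{N}{\gamma(0)^{-1}+(N-2)\gamma(\lambda)^{-1}+\gamma(2\lambda)^{-1}}
  \longrightarrow\gamma(\lambda)\qquad(N\to\infty).
\]
This proves $\Phi(\gamma)\ge\Delta$.

If $\gamma$ tends to zero at infinity, the same loss occurs at arbitrarily low
sampling rates. Take the Cartesian product with a complete graph on $t$ nodes,
and keep $M$ unchanged. The new covariance dominates
$\Sigma\otimes\mathbf1\mathbf1^\top/t$, so the optimal error does not decrease.
As the weights of the complete graph grow, $\tau_M\to\gamma(2\lambda)$.

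\subsection{Laplacians vs.\ General Matrices}

The sign condition on $L$ cannot be dropped. Take
$L=t\mathbf1\mathbf1^\top/N$, $\gamma(\lambda)=1/(1+\lambda)$ and $M=N-1$. Then
$\Delta=2$, but every $M$-set has $e(\cS)/\tau_M=(1+t)/(1+t/N)$. This tends to
$M+1$ as $t\to\infty$.

\subsection{Mean Error vs.\ Largest Variance}

In the bipartite example, the ideal filter leaves variance $\gamma(2\lambda)/N$
at every node. Every $M$-set leaves variance close to $\gamma(\lambda)$ at one
node. So Theorem~\ref{thm:main} becomes false if the trace is replaced, on both
sides, by the largest diagonal entry.

\section{Conclusion}\label{sec:con}

Exactly $M$ nodes can replace $M$ Fourier coefficients at a constant cost in
mean squared error, on all graphs, precisely when the power spectrum is
doubling. Our constants are very large and have not been optimized. Unlike the
fast method of~\cite{li}, our algorithm uses eigendecompositions. We leave open
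whether $\Phi(\gamma)=O(\Delta)$, and whether the guarantee can be reached in
nearly linear time for all doubling spectra.

\appendices

\section{Proofs of Lemma~\ref{lem:half} and
Proposition~\ref{prop:sample}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Fix the set $\cS'$ of nodes chosen outside $\cA_i$. Put
$X=(\Sigma_0^{\cS'})_{\cA_i}\succ0$ and $t=\Tr X$. By the Schur determinant
formula, the remaining node equals $s$ with probability $X_{ss}/t$. Observing
$s$ replaces $X$ by $X-Xe_se_s^\top X/X_{ss}$, where $e_s$ is the coordinate
vector. The conditional mean of $(\Sigma_0^{\cS})_{\cA_i}$ is therefore
$X-X^2/t$.

Let $c_a$ be the eigenvalues of $X$. Then $X-X^2/t$ has eigenvalues
$\sum_{b\ne a}c_ac_b/t$ and trace $2\sum_{a<b}c_ac_b/t$. Each eigenvalue is at
most half of the trace, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
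The matrix $P_nF$ has $k$ nonzero singular values, all at least
$\sqrt{1-\eta^2}$. Let $\widetilde P$ be the projection onto its range. Every
$u$ in that range has $\|Fu\|=\|FP_nu\|\ge\sqrt{1-\eta^2}\,\|u\|$, so
$\|(I-F)\widetilde P\|\le\eta$. The projection $Z=P_n-\widetilde P$ has rank
$n-k$. Define
\[
  \Sigma_0=\big(\Sigma^{-1}+(N/\tau_K)Z\big)^{-1}.
\]
Then $\Sigma_0\preceq\Sigma$ and
$\Sigma_0^{1/2}Z\Sigma_0^{1/2}\preceq(\tau_K/N)I$. Consequently
\[
  \Tr((I-\widetilde P)\Sigma_0)\le\tau_n+\tau_K\le2\tau_K .
\]

Let $\cI$ be the complement of $\cJ$. Let $\cS_0$ be any transversal of
$(\cA_i)_{i\in\cI}$ with $\psi(\cS_0)\le\tau_K$; one exists by
Lemma~\ref{lem:half}. Put $G=\Sigma_0^{\cS_0}$. On $\cS_0^c$, the inverse of
$G$ exceeds that of $\Sigma^{\cS_0}$ by a positive semidefinite matrix of rank
at most $n-k$. Hence $G\preceq\Sigma^{\cS_0}$, and the difference has rank at
most $n-k$.

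Write $I-F=(I-F)\widetilde P+(I-F)(I-\widetilde P)$. Since $G\preceq\Sigma_0$,
\begin{equation}\label{eq:IF}
  \|I-F\|_G\le\eta\|I\|_G+\sqrt{2\tau_K}.
\end{equation}
Let $D$ be the coordinate projection onto $\bigcup_{i\in\cI}\cA_i$. Then
$D-F_{\cI}$ is a projection that annihilates every $f_i$, so
$D-F_{\cI}\preceq I-F$. The inequality $\psi(\cS_0)\le\tau_K$ now gives
\[
  \|F_{\cI}\|_G^2\le\|D-F_{\cI}\|_G^2+\tau_K\le\|I-F\|_G^2+\tau_K .
\]
Therefore
$\|I-F_{\cJ}\|_G^2=\|F_{\cI}\|_G^2+\|I-F\|_G^2\le2\|I-F\|_G^2+\tau_K$.
Together with~\eqref{eq:IF}, this proves~\eqref{eq:sample}.
\end{proof}

\section{Proof of Proposition~\ref{prop:cells}}\label{app:cells}

Set $\delta=2^{-43}$, $\varepsilon=2^{-31}$ and $\varphi=2^{-13}$, and let
\[
  H=(I+\delta L/\lambda_K)^{-1},\qquad E=I-H .
\]
By (L1), $H$ has nonnegative entries and $E$ is a Laplacian, with
$E\preceq I$. The eigenvalues of $E$ on $v_1,\dots,v_K$ are at most $\delta$.
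The eigenvalues of $H$ on $v_j$ with $j>K+d$ are less than $1/33$.

Take $h$ from (L2). Then $h-Hh=(\delta/\lambda_K)HLh\ge0$. With
$w_{uv}=H_{uv}h_uh_v\ge0$ and $\kappa_u=1-(Hh)_u/h_u\ge0$, expanding the
squares gives
\begin{equation}\label{eq:form}
  x^\top Ex=\frac12\sum_{u,v}w_{uv}\Big(\frac{x_u}{h_u}-\frac{x_v}{h_v}\Big)^2
  +\sum_u\kappa_ux_u^2 .
\end{equation}

For a nonempty set $\cA$, let $f^{\cA}=h_{\cA}/\|h_{\cA}\|$ and
$\theta(\cA)=(f^{\cA})^\top Hf^{\cA}$. Call $\cA$ \emph{good} if
\begin{itemize}
\item[(a)] $\theta(\cA)\ge1-\varphi$;
\item[(b)] $(Hh_{\cA})_u\ge\frac25h_u$ for every $u\in\cA$;
\item[(c)] $H_{\cA}$ has at most one eigenvalue greater than $1/5$.
\end{itemize}
Suppose that $\cA_1,\dots,\cA_k$ are disjoint good sets, where $k=0$ is
allowed, and let $f_i=f^{\cA_i}$. By (a) and (L3),
\begin{equation}\label{eq:FEF}
  FEF\preceq2^{-12}F .
\end{equation}
Since $I-P_{K+d}\preceq\frac{33}{32}E$, it follows that
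$\|(I-P_{K+d})F\|\le1/40$.

Let $\cR$ be the complement of $\bigcup_i\cA_i$, and let $n=K-k$. It remains to
show that \emph{if $n>2^{38}d$, then $\cR$ contains a good set}. We can then
add good sets one at a time until $k=\max\{0,K-2^{38}d\}$. Vectors and matrices
indexed by $\cR$ are extended by zero where needed.

\medskip\noindent
\emph{Step 1: $H_{\cR}$ has at least $n$ eigenvalues that are at least
$1-11\delta$.}
Consider the vectors $x$ in the range of $P_K$ that are orthogonal to a top
eigenvector of each $H_{\cA_i}$. They form a space of dimension at least $n$.
In~\eqref{eq:form}, keep only the pairs that lie in a common $\cA_i$. By (b)
and (c),
\[
  \delta\|x\|^2\ge x^\top Ex\ge
  \sum_i\Big(\sum_{u\in\cA_i}\frac{(Hh_{\cA_i})_u}{h_u}x_u^2
  -x_{\cA_i}^\top Hx_{\cA_i}\Big)\ge\frac15\|x-x_{\cR}\|^2 .
\]
Thus $\|x_{\cR}\|^2\ge(1-5\delta)\|x\|^2$ and
$\|E^{1/2}x_{\cR}\|\le(1+\sqrt5)\sqrt\delta\,\|x\|$. So $x\mapsto x_{\cR}$ is
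injective on this space, and
$x_{\cR}^\top Ex_{\cR}\le11\delta\|x_{\cR}\|^2$. The claim follows from the
min--max principle.

\medskip\noindent
\emph{Step 2: $H_{\cR}$ has at most $n+d$ eigenvalues greater than $1/20$.}
Let $y$ lie in the span of the corresponding eigenvectors, and let $f$ lie in
the range of $F$. Their supports are disjoint, so~\eqref{eq:FEF} gives
$|y^\top Hf|=|y^\top Ef|\le\|y\|\|f\|/64$. Hence, if $y+f\ne0$,
\[
  (y+f)^\top H(y+f)\ge\Big(\frac1{20}-\frac1{64}\Big)\|y+f\|^2
  >\frac1{33}\|y+f\|^2 .
\]
The sum of the two spaces therefore has dimension at most $K+d$, which proves
the claim.

Let $Q$ be the projection onto the top $n$ eigenvectors of $H_{\cR}$. Let $Q'$
be the projection onto its other eigenvectors with eigenvalue greater than
$1/20$. By Steps 1 and 2,
\begin{equation}\label{eq:Q}
\begin{gathered}
  \Tr(EQ)\le11\delta n,\qquad \rank Q'\le d,\\
  H_{\cR}\preceq Q+Q'+\tfrac1{20}I_{\cR},\qquad
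  I_{\cR}-Q-Q'\preceq\tfrac{20}{19}E_{\cR}.
\end{gathered}
\end{equation}

\medskip\noindent
\emph{Step 3: most of the mass of $Q$ lies on pairs of nearly parallel
columns.}
For $u\in\cR$ let $b_u=Qe_u$, so that $Q_{uv}=\langle b_u,b_v\rangle$. Let
$\rho_{uv}$ be the cosine of the angle between $b_u$ and $b_v$, with
$\rho_{uv}=0$ if either vector vanishes. Define $T_{uv}=Q_{uv}\rho_{uv}$. Then
$\Tr T=n$. The Schur product theorem, applied to $Q$ and to $I_{\cR}-Q$, gives
$0\preceq T\preceq I_{\cR}$.

The matrix $T$ is the Gram matrix of the vectors $\pi(b_u)$, where
$\pi(b)=b\otimes b/\|b\|$ and $\pi(0)=0$. The map $\pi$ preserves norms and is
positively homogeneous. If $a$ and $b$ have cosine $\rho$, then
\[
  \|\pi(a)-\pi(b)\|^2=(\|a\|-\|b\|)^2+2\|a\|\|b\|(1-\rho^2)\le2\|a-b\|^2 .
\]
Apply~\eqref{eq:form} to each coordinate of the maps $u\mapsto\pi(b_u)$ and
$u\mapsto b_u$, both extended by zero outside $\cR$. This gives
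$\Tr(ET)\le2\Tr(EQ)\le22\delta n$. By~\eqref{eq:Q},
\[
  n-\Tr(QT)=\Tr(Q'T)+\Tr((I_{\cR}-Q-Q')T)\le d+24\delta n .
\]
Since $\sum_{u,v}Q_{uv}^2=n$, this says that
\begin{equation}\label{eq:parallel}
  \sum_{u,v}Q_{uv}^2(1-\rho_{uv})\le d+24\delta n .
\end{equation}

\medskip\noindent
\emph{Step 4: a set on which $H$ has one large eigenvalue.}
For $b_v\ne0$, put $\cC_v=\{u\in\cR:\rho_{uv}\ge0.98\}$ and
$g^v=b_v/\|b_v\|$. The unit vector $g^v$ has entries
$g^v_u=\rho_{uv}\|b_u\|$. Therefore
\begin{equation}\label{eq:cone}
  \sum_{u\in\cC_v}\|b_u\|^2\le0.98^{-2}<1.05 .
\end{equation}
Draw $v$ with probability $\|b_v\|^2/n$. By~\eqref{eq:parallel}, the mean of
$\|g^v-g^v_{\cC_v}\|^2$ is at most $50(d/n+24\delta)$. The relation
$u\in\cC_v$ is symmetric, so~\eqref{eq:cone} shows that a fixed $u$ lies in
$\cC_v$ with probability at most $2/n$. Hence the mean of $\Tr Q'_{\cC_v}$ is
at most $2d/n$. The two means sum to at most
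$52d/n+1200\delta\le\varepsilon$. We can thus fix $v$ such that $\cC=\cC_v$ and
$g=g^v$ satisfy
\[
  \|g-g_{\cC}\|^2\le\varepsilon,\qquad \Tr Q'_{\cC}\le\varepsilon .
\]
The matrix $(Q-gg^\top)_{\cC}$ is positive semidefinite. By~\eqref{eq:cone},
its trace $\sum_{u\in\cC}\|b_u\|^2(1-\rho_{uv}^2)$ is at most $1/20$.
Now~\eqref{eq:Q} gives
\[
  H_{\cC}\preceq(gg^\top)_{\cC}+\big(\tfrac1{10}+\varepsilon\big)I_{\cC}.
\]
So every nonempty subset of $\cC$ satisfies (c).

\medskip\noindent
\emph{Step 5: a good subset of $\cC$.}
The vector $y=g_{\cC}$ is nonnegative. It satisfies
$\|y\|^2\ge1-\varepsilon$ and
$\|E^{1/2}y\|\le\sqrt{11\delta}+\sqrt\varepsilon\le2\sqrt\varepsilon$. Hence
$y^\top Ey\le5\varepsilon\|y\|^2$.

We use Cheeger's level-set argument. Put $a_u=y_u/h_u$ and
$\cA(t)=\{u:a_u^2>t\}\subseteq\cC$ for $t>0$. Then
$\int_0^\infty\|h_{\cA(t)}\|^2\,dt=\|y\|^2$, while
\begin{align*}
  \int_0^\infty h_{\cA(t)}^\top Hh_{\cA(t)}\,dt
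  &=\sum_{u,v}w_{uv}\min(a_u,a_v)^2\\
  &=y^\top Hy-\sum_{u,v}w_{uv}\min(a_u,a_v)|a_u-a_v|\\
  &\ge(1-5\varepsilon-\sqrt{10\varepsilon})\|y\|^2\ \ge\ (1-\varphi)\|y\|^2 .
\end{align*}
The first inequality is Cauchy--Schwarz, with
$\sum_{u,v}w_{uv}a_u^2\le\|y\|^2$ and
$\sum_{u,v}w_{uv}(a_u-a_v)^2\le2y^\top Ey$. Thus some nonempty level set $\cA$
satisfies (a).

As long as some $u\in\cA$ has $(Hh_{\cA})_u<\frac12\theta(\cA)h_u$, remove it.
This lowers $\|h_{\cA}\|^2$ by $h_u^2$ and lowers $h_{\cA}^\top Hh_{\cA}$ by
less than $\theta(\cA)h_u^2$, so $\theta(\cA)$ increases. The only node of a
singleton is never removed. The final set is nonempty and satisfies (a), (b)
and (c). \qed

\section{Proofs of Theorems~\ref{thm:band} and~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Adding nodes never increases the error, so it suffices to use at most $M$
nodes. Note first that if $\cJ=\emptyset$ and $\eta\le1/2$,
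then~\eqref{eq:sample} gives
\begin{equation}\label{eq:easy}
  \|I\|_G\le11\sqrt{\tau_K}.
\end{equation}

If $\lambda_K=0$, then by (L2) we may take $v_1,\dots,v_K$ to have disjoint
supports. Apply Proposition~\ref{prop:sample} with $F=P_K$, $n=K$ and
$\cJ=\emptyset$. Then $G=\Sigma^{\cS_0}$, and~\eqref{eq:easy} proves the
theorem.

Now let $\lambda_K>0$ and follow Algorithm~\ref{alg}. By
Proposition~\ref{prop:cells}, $r=K+d-k$ and $q=d+r$ satisfy
$0\le r\le q\le(2^{38}+2)d$. By (L1), $B$ is a Laplacian, and $B\preceq I$.

\medskip\noindent
\emph{Case 1: fewer than $64q$ cells are rough.}
Let $k'$ be the number of the other cells, and let $F'$ be the projection onto
the span of their vectors. By (L3), $F'BF'\preceq F'/8$. Also
$I-P_K\preceq2B$, so $\|(I-P_K)F'\|\le1/2$. Hence $k'\le K$, and
$K-k'\le65q$.

Apply Proposition~\ref{prop:sample} to these $k'$ cells, with $n=K$ and
$\cJ=\emptyset$. Then add $M-k'$ nodes by~\eqref{eq:complete}, where the rank
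is at most $K-k'$. By~\eqref{eq:easy},
\[
  e(\cS)\le\frac{M-k'+1}{M-K+1}\cdot121\,\tau_K
  \le121\Big(1+\frac{65q}{M-K+1}\Big)\tau_K .
\]

\medskip\noindent
\emph{Case 2: at least $64q$ cells are rough.}
The matrix $(f_i^\top Bf_j)$ indexed by the rough cells has norm at most $1$
and diagonal entries greater than $1/16$. By Lemma~\ref{lem:ri}, there is a
family $\cJ$ of exactly $q$ rough cells such that
\[
  f^\top Bf\ge\|f\|^2/64\qquad\text{for all $f$ in the range of }F_{\cJ}.
\]
(If $q=0$, take $\cJ=\emptyset$.) Let $\Pi$ be the projection onto the
eigenvectors with $\lambda_j>\lambda_K/128$. Since $B\preceq I/128+\Pi$, every
such $f$ satisfies $\|f\|\le12\|\Pi f\|$.

Let $W$ be the projection onto the range of $\Pi F_{\cJ}$. Then
$WF_{\cJ}=\Pi F_{\cJ}$ and $\Tr(W\Sigma)\le q\,\gamma(\lambda_K/128)$. Apply
Proposition~\ref{prop:sample} to all $k$ cells, with this $\cJ$, $n=K+d$ and
$\eta=1/40$. We have
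\[
  \|F_{\cJ}\|_G\le12\|WF_{\cJ}\|_G\le12\|W\|_G+12\|I-F_{\cJ}\|_G .
\]
Using $G\preceq\Sigma$, inequality~\eqref{eq:sample} and $13\sqrt2/40<1/2$, we
obtain
\[
  \|I\|_G\le12\|W\|_G+13\|I-F_{\cJ}\|_G
  \le12\sqrt{q\,\gamma(\lambda_K/128)}+\tfrac12\|I\|_G+39\sqrt{\tau_K}.
\]
Thus $\Tr G\le C\tau_K+Cq\,\gamma(\lambda_K/128)$.

The matrix $\Sigma^{\cS_0}-G$ has rank at most $r$. By~\eqref{eq:complete},
adding $2r$ nodes gives $e(\cS)\le2\Tr G$. The number of nodes used is at most
$k-q+2r=K\le M$.

In both cases the theorem follows from $q\le Cd$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $K\ge0$ be the smallest integer with $\tau_K\le2\tau_M$, so that $K\le M$.
If $K=0$, every set has error at most $2\tau_M$. Otherwise, minimality gives
\[
  (M-K+1)\gamma_K\ge\tau_{K-1}-\tau_M>\tau_M .
\]
Each of the $d$ indices counted in~\eqref{eq:d} has
$\gamma_j\ge\Delta^{-48}\gamma_K$. Hence
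$d\gamma_K\le\Delta^{48}\tau_K\le2\Delta^{48}\tau_M$. It follows that
\[
  \frac d{M-K+1}\le2\Delta^{48},\qquad
  d\,\gamma(\lambda_K/128)\le\Delta^7d\gamma_K\le2\Delta^{55}\tau_M .
\]
Substituting these bounds into Theorem~\ref{thm:band} completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Let $b=C\Delta^{55}$ be the factor in Theorem~\ref{thm:main}, and first let
$\sigma=0$. The error of a fixed pair $(\cS,R)$ is
$\sum_j\gamma_j\|v_j-R(v_j)_{\cS}\|^2$. We may assume that the columns of $R$
outside $\cS$ vanish. Since the graph is connected, $\lambda_2>0$. Normalize
the spectra so that $\tau_M=1$.

Increasing $\gamma(0)$ changes neither $\tau_M$ nor the doubling constant.
Apply Theorem~\ref{thm:main} while $\gamma(0)\to\infty$. The error bound keeps
the matrices $R$ bounded, so a subsequence of the pairs converges. The limit
reproduces $\ker L$ exactly and has error at most $b$.

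For such pairs, the error is a linear function, with nonnegative coefficients,
of the vector $(\gamma_j)_{\lambda_j>0}$. The normalized spectra with doubling
constant at most $\Delta$ give a convex set of these vectors. By the doubling
condition, its closure is a compact subset of the open positive orthant. Choose
finitely many of the spectra so that every vector in the closure is at most
twice one of them, entry by entry. At every such vector, one of the
corresponding pairs has error at most $2b$. By the minimax theorem, some
mixture of these pairs has expected error at most $2b$ at all such vectors
simultaneously.

For $\sigma>0$, the signal $y$ has spectrum $\gamma+\sigma^2$, whose doubling
constant is at most $\Delta$. Therefore
\[
  \mathbb E\|x-Ry_{\cS}\|^2\le2\,\mathbb E\|\xi\|^2+2\,\mathbb E\|y-Ry_{\cS}\|^2
  \le2N\sigma^2+4b(\tau_M+N\sigma^2).
\]
This proves the corollary. \qed

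\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Let $b=C\Delta^{55}\ge1$ be the factor proved in Appendix~\ref{app:main}. If
$b\ge N$, Lemma~\ref{lem:gs} with $r=m=M$ suffices. Assume that $b<N$.

\medskip\noindent
\emph{Step 1: bounding the condition number.}
We run the construction of Appendix~\ref{app:main} for the spectrum
\[
  \widetilde\gamma=\min\{\gamma+\tau_M/N,\ 4b\tau_M\}.
\]
Its doubling constant is at most $\Delta$, and its tail satisfies
$\tau_M\le\widetilde\tau_M\le2\tau_M$. The output therefore has
$\Tr\widetilde\Sigma^{\cS}\le2b\tau_M$, which implies
$(\widetilde\Sigma^{-1})_{\cS^c}\succeq I/(2b\tau_M)$. Also
$\Sigma^{-1}\succeq\widetilde\Sigma^{-1}-I/(4b\tau_M)$. Hence
$(\Sigma^{-1})_{\cS^c}\succeq\frac12(\widetilde\Sigma^{-1})_{\cS^c}$, and
$e(\cS)\le4b\tau_M$.

In Appendix~\ref{app:cells} we can try all nodes $v$ and all level sets. So the
only remaining task is to find the transversal in
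Proposition~\ref{prop:sample}. By its proof, any transversal with
$\psi\le\tau_M$ will do, because $\tau_M\le\widetilde\tau_K$. We may assume
that $\cI\ne\emptyset$.

The eigenvalues of $\Sigma_0$ now lie in $[\tau_M/(2N),\,4N\tau_M]$.
Consequently $|\psi_i|$ and $|\psi|$ are at most $4N^2\tau_M$, and
$\ln(1/\min_{\cS}\mu(\cS))=O(N\ln N)$.

\medskip\noindent
\emph{Step 2: the Gibbs sampler.}
Start from any transversal. At each step choose $i\in\cI$ uniformly, and
resample the node in $\cA_i$ from its conditional law under $\mu$. Let $\nu_t$
be the law after $t$ steps, and let $\nu_t^i$ be the law obtained from $\nu_t$
by resampling cell $i$. The chain rule for relative entropy gives
\[
  \mathrm{KL}(\nu_t\|\mu)-\mathrm{KL}(\nu_t^i\|\mu)=\mathrm{KL}(\nu_t\|\nu_t^i).
\]
Since $\nu_{t+1}$ is the average of the $\nu_t^i$, convexity and telescoping
yield
\[
  \sum_{t<t_0}\frac1{|\cI|}\sum_{i\in\cI}\mathrm{KL}(\nu_t\|\nu_t^i)
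  \le\mathrm{KL}(\nu_0\|\mu)=O(N\ln N).
\]
By Pinsker's inequality, the total variation distance between $\nu_t$ and
$\nu_t^i$ is $O(\sqrt{N\ln N/t_0})$ on average over $t<t_0$ and $i$.

By Lemma~\ref{lem:half}, the mean of $\psi_i$ under $\nu_t^i$ is at most zero.
If we stop at a uniformly random time $t<t_0$, then
\[
  \mathbb E\psi\le CN^3\tau_M\sqrt{N\ln N/t_0}\le\tau_M/2
\]
for a suitable $t_0=O(N^7\ln N)$. Since $\psi\ge-4N^2\tau_M$, the event
$\psi\le\tau_M$ has probability at least $1/(10N^2)$. We can test this event
and repeat until it occurs. \qed

\end{document}
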